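\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the optimality of $(s,S)$ hiring policies under fixed recruitment costs and binomial turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-horizon, nonstationary workforce planning problem of Chen, Rossi, Martin-Barragan and Tarim, in which hiring carries a fixed cost $K$ and employees resign independently. Their theorem states that the cost functions are $K$-convex and that an $(s,S)$ policy is optimal in every period. We give a shorter, self-contained proof. Costs are non-negative, and we assume that the minimum defining each hire-up-to level exists, as it does whenever the salary or the unit hiring cost is positive. The proof replaces the three-point definition of $K$-convexity by an equivalent tangent inequality, which is linear in the number of additional employees. Binomial turnover preserves this inequality by a single expectation, and optimal hiring preserves it by two immediate cases.
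\end{abstract}

\section{Introduction}

An organisation that pays to open each recruitment campaign has a reason to hire in batches. The natural rule is to wait until the headcount drops below a threshold $s$ and then restore it to a target $S$. In inventory control, \citet{Scarf} proved such a rule optimal by showing that $K$-convexity passes from one period to the preceding one.

Staff turnover complicates this argument. Exogenous demand shifts every inventory level by the same random amount, whereas a larger workforce loses more people. \citet{Chen} resolved the difficulty for binomial turnover and proved that an $(s,S)$ hiring policy is optimal. Their proof works with the three-point definition of $K$-convexity. That inequality multiplies function values by distances between staffing levels. After turnover both factors are random and depend on each other, so the authors separate them by conditioning on the number of survivors and using a hypergeometric mean.

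We avoid this dependence by working with the inequality
\[
K+f(x+n)\ \ge\ f(x)+n\,\bigl(f(x+1)-f(x)\bigr),\qquad x,n=0,1,2,\dots.
\]
After turnover, $x$ becomes the number of survivors in an existing group and $n$ the number of survivors in an additional group. The last term is then a product of independent factors, and one can take expectations directly.

The theorem we prove is that of \citet{Chen}, with the same thresholds and the same notion of $K$-convexity. As there, costs are non-negative and the minimum defining each $S$ must exist. Our contribution is the following simplification of its proof.
\begin{itemize}
\item We handle turnover with one expectation and no conditioning. The same step covers the salary and shortage costs, so their expectation needs no convexity proof of its own.
\item We handle hiring with two immediate cases, in place of four cases on the positions of three points.
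\item We derive both the $(s,S)$ rule and the three-point inequality from one short lemma. No result on $K$-convex functions is quoted.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:math} proves four lemmas and states the theorem, and Section~\ref{sec:end} concludes. The induction that assembles the lemmas is in Appendix~\ref{app:proof}.

\section{Literature review}\label{sec:lit}

Three lines of work bear on our argument.

\textit{Hiring under turnover.}
\citet{Gans} obtain hire-up-to policies in a staffing model with learning and turnover but no fixed hiring cost. The closest work is \citet{Chen}, whose proof is the only earlier one we know for the present theorem. It has four parts: a second-difference computation for the expected shortage, the hypergeometric argument described above, a list of properties of $K$-convex functions for which the reader is referred to \citet{Bertsekas}, and a four-case analysis of the hiring step. The model, the theorem and the discovery that binomial turnover preserves $K$-convexity are theirs.

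\textit{$K$-convexity.}
The backward induction we follow is due to \citet{Scarf}. So is the tangent form of $K$-convexity, which for differentiable functions reads $K+f(x+a)-f(x)-af'(x)\ge0$. The three-point form serves when differentiability is unavailable \citep[see][]{Zabel,Bertsekas}. Lemmas~\ref{lem:descent}, \ref{lem:equiv} and~\ref{lem:hire} are integer versions of facts from this classical theory, and we claim no novelty for their statements. Our observation is that the tangent form, written with a forward difference, is the one suited to binomial turnover.

\textit{Stochastic convexity.}
It is classical that the expectation of a convex function of a binomial variable is convex in the number of trials; see \citet{Shaked} and \citet{Makowski} for results on partial sums. This is the case $K=0$ of Lemma~\ref{lem:turn}. The device of adding one Bernoulli trial, which gives Eq.~\eqref{eq:diff}, is standard, and \citet{Chen} apply it to the shortage cost. We apply it to the whole cost-to-go.

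\section{Problem setting}\label{sec:model}

We write $\N=\{0,1,2,\dots\}$, $u^+=\max(u,0)$ and $\Delta f(x)=f(x+1)-f(x)$. A function $f:\N\to\R$ is \emph{convex} if $\Delta f$ is non-decreasing. Every random variable below takes finitely many values.

\subsection{Problem description}

The model is that of \citet{Chen}. In each period $t=1,\dots,T$, the organisation observes its headcount $x\in\N$ and raises it to an integer $y\ge x$. This costs $\delta(y-x)$, where $\delta(0)=0$ and $\delta(z)=K+cz$ for $z>0$. Each of the $y$ employees then resigns with probability $p_t\in[0,1]$, independently of the others and of the past. The number of leavers is therefore $\omega_t^y\sim\mathrm{Binomial}(y,p_t)$.

Each remaining employee is paid $h$, and each unit of shortfall from the requirement $W_t$ costs $\pi$. The constants $K,c,h,\pi$ are non-negative. The expected salary and shortage cost is
\[
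L_t(y)\triangleq\E\bigl[\ell_t(y-\omega_t^y)\bigr],\qquad\text{where}\quad \ell_t(x)\triangleq hx+\pi(W_t-x)^+ .
\]
The function $\ell_t$ is convex and non-negative.

\subsection{Stochastic dynamic programming formulation}

The optimal expected cost from period $t$ onwards is given by $C_{T+1}\triangleq0$ and
\[
C_t(x)=\inf_{y\ge x}\Bigl\{\delta(y-x)+L_t(y)+\E\bigl[C_{t+1}(y-\omega_t^y)\bigr]\Bigr\}.
\]
Each $C_t$ is finite and non-negative. With
\begin{equation}\label{eq:G}
G_t(y)\triangleq cy+L_t(y)+\E\bigl[C_{t+1}(y-\omega_t^y)\bigr]
=cy+\E\bigl[(\ell_t+C_{t+1})(y-\omega_t^y)\bigr],
\end{equation}
the recursion becomes
\begin{equation}\label{eq:C}
C_t(x)+cx=\min\Bigl\{G_t(x),\ K+\inf_{y>x}G_t(y)\Bigr\}.
\end{equation}
The first term in the minimum corresponds to not hiring, and the second to hiring.

The hire-up-to level will be a minimiser of $G_t$, so one must exist. This is automatic when $c+h>0$. Indeed, $G_t(y)\ge\bigl(c+h(1-p_t)\bigr)y$, which tends to infinity unless $c=0$ and $p_t=1$, and in that case $G_t$ is constant.

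\section{Mathematical properties}\label{sec:math}

We first show that $K$-convexity is equivalent to the tangent inequality. We then show that turnover and hiring each preserve that inequality.

\subsection{The tangent form of $K$-convexity}

The following is the definition used by \citet{Chen}.

\begin{definition}
A function $f:\N\to\R$ is \emph{$K$-convex} if
\begin{equation}\label{eq:K}
b\bigl(K+f(x+a+b)-f(x)\bigr)\ge(a+b)\bigl(f(x+b)-f(x)\bigr)\qquad\forall\,x,a,b\in\N.
\end{equation}
\end{definition}

We work instead with the \emph{tangent inequality}
\begin{equation}\label{eq:T}
K+f(x+n)\ge f(x)+n\,\Delta f(x)\qquad\forall\,x,n\in\N.\tag{T}
\end{equation}
A convex function $g$ satisfies $g(x+n)\ge g(x)+n\,\Delta g(x)$, because its differences are non-decreasing. Hence \emph{adding a convex function preserves} \eqref{eq:T}. In particular, we may add a linear function of either sign.

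\begin{lemma}\label{lem:descent}
Let $f$ satisfy \eqref{eq:T}. If $f(y)>K+f(z)$ for some $z\ge y$, then $f(x)>f(y)$ for all $x<y$.
\end{lemma}

\begin{proof}
We may assume $y\ge1$. Inequality \eqref{eq:T} at the point $y-1$, with $n=z-y+1$, gives
\[
f(y)+(z-y)\,\Delta f(y-1)\le K+f(z)<f(y).
\]
So $\Delta f(y-1)<0$, that is, $f(y-1)>f(y)$. The hypothesis therefore holds at $y-1$ with the same $z$, and we repeat down to $0$.
\end{proof}

\begin{lemma}\label{lem:equiv}
A function $f:\N\to\R$ is $K$-convex if and only if it satisfies \eqref{eq:T}.
\end{lemma}

\begin{proof}
For $n\ge1$, \eqref{eq:T} is the case $b=1$, $a=n-1$ of \eqref{eq:K}. For $n=0$ it says $K\ge0$.

Conversely, assume \eqref{eq:T} and fix $x,a,b$ with $b>0$, the case $b=0$ being trivial. Adding a linear function to $f$ affects neither \eqref{eq:K} nor \eqref{eq:T}, so we may assume $f(x)=f(x+b)$. Then \eqref{eq:K} says $f(x+b)\le K+f(x+a+b)$. If this failed, Lemma~\ref{lem:descent} would give $f(x)>f(x+b)$, a contradiction.
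\end{proof}

\subsection{Preservation of $K$-convexity and optimality of $(s,S)$ policies}

The next lemma is the only place where the turnover distribution enters the induction.

\begin{lemma}[Turnover]\label{lem:turn}
Let $p\in[0,1]$ and $\omega^y\sim\mathrm{Binomial}(y,p)$. If $f$ satisfies \eqref{eq:T}, then so does $F(y)\triangleq\E[f(y-\omega^y)]$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $q=1-p$, and put $X_y=\xi_1+\dots+\xi_y$. Then $F(y)=\E[f(X_y)]$. Since $f(X_{y+1})-f(X_y)=\xi_{y+1}\,\Delta f(X_y)$,
\begin{equation}\label{eq:diff}
\Delta F(y)=q\,\E[\Delta f(X_y)].
\end{equation}
By \eqref{eq:T}, for every outcome,
\[
K+f(X_{y+n})\ge f(X_y)+(X_{y+n}-X_y)\,\Delta f(X_y).
\]
The factor $X_{y+n}-X_y$ is independent of $X_y$ and has mean $nq$. Taking expectations and using \eqref{eq:diff} gives $K+F(y+n)\ge F(y)+n\,\Delta F(y)$.
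\end{proof}

\begin{lemma}[Hiring]\label{lem:hire}
Let $G$ satisfy \eqref{eq:T} and attain its minimum on $\N$. Let $S$ be its least minimiser, and let $s\le S$ be the least point with $G(s)\le K+G(S)$. Then
\begin{equation}\label{eq:V}
V(x)\triangleq\min\Bigl\{G(x),\ K+\inf_{y>x}G(y)\Bigr\}=
\begin{cases}
K+G(S) & x<s,\\
G(x) & x\ge s,
\end{cases}
\end{equation}
and $V$ satisfies \eqref{eq:T}.
\end{lemma}

\begin{proof}
If $x<s$, then $S>x$ and $G(x)>K+G(S)$, so $V(x)=K+G(S)$. If $x\ge s$ and $G(x)>K+G(z)$ for some $z>x$, then Lemma~\ref{lem:descent} gives $G(s)\ge G(x)>K+G(S)$, contrary to the choice of $s$. This proves \eqref{eq:V}.

For $x\ge s$, inequality \eqref{eq:T} is the same for $V$ as for $G$. For $x<s$, we have $\Delta V(x)\le0$ by \eqref{eq:V} and $G(s)\le K+G(S)$. Since $V\ge G(S)$ everywhere,
\[
K+V(x+n)\ge K+G(S)=V(x)\ge V(x)+n\,\Delta V(x).\qedhere
\]
\end{proof}

\begin{theorem}[\citealp{Chen}]\label{thm:main}
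In the model of Section~\ref{sec:model}, suppose that each $G_t$ attains its minimum on $\N$, as is the case whenever $c+h>0$. Define
\[
S_t=\min\Bigl\{\operatorname*{arg\,min}_{x\in\N}G_t(x)\Bigr\},\qquad
s_t=\min\bigl\{x\in\N \mid x\le S_t,\ G_t(x)\le G_t(S_t)+K\bigr\}.
\]
Then, for $t=1,\dots,T$, the functions $G_t$ and $C_t$ are $K$-convex, and an optimal number of hires in period $t$ at headcount $x$ is
\[
Q_t^\ast=
\begin{cases}
S_t-x & x<s_t,\\
0 & x\ge s_t.
\end{cases}
\]
\end{theorem}

The theorem follows by alternating Lemmas~\ref{lem:turn} and~\ref{lem:hire}; see Appendix~\ref{app:proof}. Its hypothesis only ensures that $S_t$ is defined. \citet{Chen} obtain it from $cy+L_t(y)\to\infty$.

\section{Conclusions}\label{sec:end}

We have reproved the $(s,S)$ hiring theorem of \citet{Chen} by carrying the tangent inequality through the dynamic program. The inequality compares a function with a line, and the expected number of survivors among $n$ additional employees is linear in $n$. This is why decision-dependent turnover causes no difficulty.

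The convexity of $L_t$, which \citet{Chen} establish as a preliminary step, is not needed. It can be recovered from Lemma~\ref{lem:turn} with $K=0$ and $f=\ell_t$, since \eqref{eq:T} with $K=0$ and $n=2$ is the definition of convexity.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
The function $C_{T+1}=0$ satisfies \eqref{eq:T}. Suppose that $C_{t+1}$ does. Since $\ell_t$ is convex, so that adding it preserves \eqref{eq:T}, Lemma~\ref{lem:turn} applies to $\ell_t+C_{t+1}$. By \eqref{eq:G}, $G_t$ therefore satisfies \eqref{eq:T}.

Now apply Lemma~\ref{lem:hire} to $G=G_t$. By \eqref{eq:C}, $V(x)=C_t(x)+cx$. Formula \eqref{eq:V} says that it is optimal to hire up to $S_t$ when $x<s_t$ and not to hire otherwise. Moreover, $C_t(x)=V(x)-cx$ satisfies \eqref{eq:T}, which completes the backward induction. By Lemma~\ref{lem:equiv}, every $G_t$ and $C_t$ is $K$-convex.
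\end{proof}

\end{document}
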